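# Small increments of arbitrary semimartingales at almost all sampling frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion component makes very small price increments rare, and their number has been used to test jump diffusions against pure jump models. The law behind this test was derived for a Markov diffusion with independent, stable-like jumps. We show that it holds for *every* semimartingale whose volatility stays away from zero, provided that the sampling interval $\Delta$ tends to zero outside a set of density zero. The process need not be of Itô type, its volatility need not be continuous, and nothing is assumed about its jumps or drift. The law holds uniformly over the scales between $\Delta^{3/2}$ and $\Delta^{1/2}$, and at scale $\Delta^{3/2}$ the increments form a Poisson process. This yields a sign test that is calibrated for all such semimartingales. The exceptional set cannot be removed, even for continuous martingales with continuous volatility.

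## 1. Introduction

Absence of arbitrage essentially forces an asset price to be a semimartingale [Delbaen and Schachermayer (1994)]. It does not say whether the price has a Brownian part. Pure jump models, in which small jumps take the place of Brownian motion, are a popular alternative to jump diffusions [Carr et al. (2002)], and several tests have been designed to choose between the two.

One of the simplest is due to Jing, Kong and Liu (2012), hereafter JKL. They observed that a diffusion component makes very small increments rare, and that the number of such increments is then unaffected by the jumps. Their proof covers a Markov diffusion plus an independent jump process with stable-like small jumps. This raises a question: *is the law of small increments a feature of that model, or a consequence of the Brownian component alone?* There are several reasons to ask.

- A rejection supports pure jump modeling only if the null covers all reasonable models with a diffusion. As Kong, Liu and Jing (2015) point out, the null of JKL excludes even the Heston model.
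- The same count is used to measure price staleness [Bandi, Pirino and Renò (2017)], where one needs its value for a frictionless price.
- The usual method of high-frequency statistics does not apply. Freezing the coefficients approximates an increment to within $o_P(\sqrt\Delta)$. The smallest increments are of order $\Delta^{3/2}$, which is less than the contribution of a bounded drift.

To state the problem, let $Y$ be a semimartingale on $[0,T]$, and let $[Y]^c$ be the continuous part of its quadratic variation. Write $c_t=\sigma_t^2$ for the Lebesgue density of the absolutely continuous part of $d[Y]^c_t$. The hypotheses are

$$H_0:\ \operatorname*{ess\,inf}_{t\le T}\sigma_t>0,\qquad\qquad H_1:\ [Y]^c_T=0 .\tag{1.1}$$

We observe $Y$ at the times $t_i=i\Delta\le T$. Put $\Delta_iY=Y_{t_i}-Y_{t_{i-1}}$ and

$$U(\Delta,u)=\#\{i\le T/\Delta:\ |\Delta_iY|\le u\}.$$

The law in question is

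$$U(\Delta,u)\approx \Lambda\,u\,\Delta^{-3/2}\quad(u\ll\sqrt\Delta),\qquad \Lambda=\sqrt{\frac2\pi}\int_0^T\frac{dt}{\sigma_t}.\tag{1.2}$$

In this paper we prove that (1.2) holds under $H_0$ for every semimartingale, at almost all sampling frequencies. We also prove the corresponding Poisson limit when $u$ is of order $\Delta^{3/2}$. At frequencies prescribed in advance, (1.2) can fail, and a test based on it can mistake a continuous martingale for a pure jump process. Choosing the single number $\Delta$ at random therefore replaces every assumption on the model beyond (1.1).

Section 2 gives an example and introduces the test statistics. The main results are in Section 3. Section 4 compares them with earlier work, and Section 5 discusses their limits. The proofs are in the Appendix. Throughout, $\phi_v$ is the centered normal density with variance $v$.

## 2. Test statistics

### 2.1. A simple motivating example

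Let $Y$ be a standard Brownian motion. Each increment falls in $[-\alpha\Delta^{3/2},\alpha\Delta^{3/2}]$ with probability close to $\alpha\sqrt{2/\pi}\,\Delta$. Hence $U(\Delta,\alpha\Delta^{3/2})$ is approximately Poisson with mean $\alpha\Lambda$.

Now replace $Y$ by a Brownian bridge on about $\Delta^{-1/4}$ of the sampling intervals. We still have $\sigma\equiv1$, and we have only added a drift with expected total variation $O(\Delta^{1/4})$. Yet about $\Delta^{-1/4}$ increments are now exactly zero.

So (1.2) is not stable under small perturbations of the process. The perturbation, however, was fitted to the grid. Our main theorem says that a single semimartingale cannot be fitted to a positive proportion of all fine grids.

### 2.2. Test statistics

JKL use the two-scale ratio

$$V_\Delta=\frac{U(\Delta,\alpha\Delta^\varpi)}{U(k\Delta,\alpha(k\Delta)^\varpi)},\qquad \varpi>1/2 .$$

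We shall also use its numerator and denominator at $k=2$ and the critical exponent $\varpi=3/2$:

$$N_1(\alpha)=U(\Delta,\alpha\Delta^{3/2}),\qquad N_2(\alpha)=U(2\Delta,\alpha(2\Delta)^{3/2}).$$

By (1.2), these counts should have the same mean under $H_0$, whereas $N_1$ is the larger one for a stable process. This suggests a sign test. Fix $\alpha>0$, put $N=N_1+N_2$, and reject $H_0$ at level $\theta$ if

$$p_\Delta:=2^{-N}\sum_{j=N_1}^{N}\binom Nj\le\theta .\tag{2.1}$$

## 3. Main results

### 3.1. Model assumptions

We assume only that $Y$ is a real càdlàg semimartingale on a filtered space satisfying the usual conditions. Its drift and its quadratic variation may have singular parts. Its jumps may have any activity, may occur at fixed times, and may depend on the continuous part in any way.

Let $\Omega_0$ be the event described by $H_0$, and let $\mathcal F^Y$ be the $\sigma$-field generated by $Y$. A measurable set $\mathcal D\subset(0,\infty)$ has *density one* if $|\mathcal D\cap(0,\delta)|/\delta\to1$ as $\delta\to0$.

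### 3.2. Asymptotic results

The first part of the theorem is a local limit theorem, and it is not confined to the origin. For $x\in\mathbb R$ put

$$U_x(\Delta,u)=\#\{i\le T/\Delta:\ |\Delta_iY-x\sqrt\Delta|\le u\},\qquad \Lambda(x)=2\int_0^T\phi_{c_t}(x)\,dt .$$

Thus $U_0=U$ and $\Lambda(0)=\Lambda$.

**Theorem 1.** *Let $Y$ be any semimartingale and fix $x\in\mathbb R$. There is a nonrandom set $\mathcal D$ of density one such that the following hold in restriction to $\Omega_0$, as $\Delta\to0$ in $\mathcal D$.*

*(1) For every integer $k\ge1$ and all nonrandom $u_\Delta^-\le u_\Delta^+$ with $u_\Delta^-/\Delta^{3/2}\to\infty$ and $u_\Delta^+/\Delta^{1/2}\to0$,*

$$\sup_{u_\Delta^-\le u\le u_\Delta^+}\Big|\frac{(k\Delta)^{3/2}}{u}\,U_x(k\Delta,u)-\Lambda(x)\Big|\to^P0 .$$

*(2) In the sense of finite-dimensional distributions, and $\mathcal F^Y$-stably,*

$$\big(N_1(\alpha),N_2(\alpha)\big)_{\alpha>0}\longrightarrow\big(\Pi_1(\alpha\Lambda),\Pi_2(\alpha\Lambda)\big)_{\alpha>0},$$

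*where $\Pi_1,\Pi_2$ are standard Poisson processes, independent of each other and of $Y$.*

Given their sum, two independent Poisson variables with equal means split as a fair binomial. Taking $x=0$, we obtain the following.

**Corollary 1.** *Suppose that $P(\Omega_0)>0$ and let $\Delta\to0$ in $\mathcal D$. Conditionally on $\Omega_0$:*

*(1) $V_\Delta\to^Pk^{3/2-\varpi}$ for all $\varpi\in(1/2,3/2)$, $\alpha>0$ and integers $k\ge2$.*

*(2) $\Lambda\Delta^{-3/2}\min_i|\Delta_iY|$ converges in law to a standard exponential variable.*

*(3) The rejection probability of (2.1) converges to a limit that is at most $\theta$. With the usual randomization at the boundary of a binomial test, the limit is exactly $\theta$.*

**Remark 1.** The set $\mathcal D$ depends on the process, but one does not need to know it. If $\Delta$ is drawn uniformly from $[\delta,2\delta]$, independently of $Y$, then $P(\Delta\in\mathcal D)\to1$ as $\delta\to0$. All the conclusions then hold without exception, and the observations are still equally spaced.

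Theorem 1 has two qualifications: the exceptional frequencies and the lower bound on $\sigma$. Neither can be dropped.

**Theorem 2.** *(1) For every sequence $\Delta_n\to0$ there is a martingale $Y=\int\sigma\,dW$, with $\sigma$ continuous and $1\le\sigma^2\le2$, such that along a subsequence*

$$N_1(\alpha)/(1+N_2(\alpha))\to^P\infty\qquad\text{for every }\alpha>0 .$$

*In particular, $p_{\Delta_n}\to^P0$ along that subsequence.*

*(2) There is a continuous Gaussian semimartingale with $\int_0^T\sigma_t^{-p}dt<\infty$ for all $0<p<4$, and hence with $\Lambda<\infty$, for which the Poisson limit of Theorem 1(2) fails along every set of density one.*

**Remark 2.** The proof of Theorem 1 has two main steps.

First, Itô's formula for the difference of two independent copies of $Y$ gives an $L^2$ inequality for conditional densities which is an equality for Brownian motion. This forces the conditional density of an increment to be nearly Gaussian in $L^2$, on average over time (Lemmas 1 and 2).

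An $L^2$ estimate says nothing about the density at one point, which is what we need. However, as $\Delta$ varies, the increments ending at $t$ start at the times $t(1-1/i)$ for many different $i$. The second step shows that the values of $Y$ at these times are spread out down to scale $\Delta^{3/2}$ (Lemma 3). This is again a statement about small increments, and we prove it by bounding the relevant supremum in terms of its own square root.

### 3.3. Asymptotic power

The power statements are elementary and hold for all $\Delta\to0$.

**Theorem 3.** *(1) The test (2.1) has asymptotic power one whenever $N_1\to^P\infty$ and $N_2/N_1$ converges in probability to a constant less than one. This is the case for every symmetric $\beta$-stable process, $0<\beta<2$.*

*(2) Suppose that we also reject when $U(\Delta,\sqrt\Delta/\log(1/\Delta))\ge T/(2\Delta)$. Then Corollary 1(3) remains true. The power tends to one for every semimartingale with $[Y]^c=0$ whose jumps are almost surely $p$-summable for some $p<2$.*

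Adding a rejection region that is negligible under the null is the power enhancement device of Fan, Liao and Yao (2015).

## 4. A review of other approaches

Earlier limit laws for tests of a diffusion component require a model for the volatility and the jumps.

- Aït-Sahalia and Jacod (2010) and Cont and Mancini (2011) use truncated power variations. When the presence of the diffusion is the null, their limit theory needs jumps of finite variation.
- Todorov and Tauchen (2014) study the empirical distribution function of rescaled increments. Their central limit theorem assumes an Itô semimartingale volatility and jumps of finite activity.
- JKL prove a Gaussian limit for $V_\Delta$ by the Lamperti and Girsanov transformations. These use the local volatility form and the independence of the jumps. Proposition 1 below is a model-free, frequency-averaged counterpart of their Lemma 2.
- Kong, Liu and Jing (2015) use the realized characteristic function. They assume that the volatility is an Itô semimartingale, and that the infinite variation jumps are integrals with respect to stable-like Lévy processes. In return they obtain a root-$n$ limit and allow $\sigma$ to vanish on subintervals, neither of which we do.

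The general laws of large numbers in Jacod and Protter (2012) concern fixed test functions of $\Delta_iY/\sqrt\Delta$. They do not reach windows of prescribed width $o(\sqrt\Delta)$. Density estimates by freezing of coefficients [Fournier and Printems (2010), Bally and Caramellino (2017), Romito (2018)] require a modulus of continuity for the volatility. To our knowledge, no local limit theorem or Poisson limit for the increments of a general semimartingale was available.

Several of our tools have precedents.

- Square integrability of the density at almost every time is a form of Krylov's estimate [Krylov (1980); see Mel'nikov (1983) for semimartingales]. Our two-copy proof is a probabilistic version of the duality estimate of Pierre and Schmitt (1997). What we use in addition is its exact constant.
- Deriving Poisson limits from compensators goes back to Brown (1978).
- It is known that controlling the variance can concentrate a martingale at a given time; see Fabes and Kenig (1981), McNamara (1985) and Gurel-Gurevich, Peres and Zeitouni (2014). Theorem 2(1) adapts this phenomenon to the present test.

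## 5. Discussion

The results concern the price observed without microstructure noise or rounding. Real data may violate this at the scales involved, so a rejection is not by itself evidence for pure jumps. What Theorem 1 adds is that, asymptotically and for a randomly chosen $\Delta$, an excess of small increments cannot be blamed on rough volatility, leverage, drift bursts or active jumps, as long as $H_0$ holds.

We obtain no rate of convergence, and hence no Gaussian limit for counts that grow at a prescribed speed. We also do not know whether the lower bound on $\sigma$ can be replaced by $\int_0^T\sigma_t^{-4}dt<\infty$. By Theorem 2(2), no smaller exponent will do.

## Appendix

We write $E_s,P_s$ for conditioning on $\mathcal F_s$, and take regular, jointly measurable versions of conditional laws. The norm and inner product of $L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The total variation of $A$ on $(a,b]$ is $|A|(a,b]$. Constants $C$ may change from line to line, but never depend on $\delta$ or $\Delta$.

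### A.1. Proof of Theorem 1

**Reduction.** Take a predictable version of $c$ and fix $\kappa\in(0,1]$. Stop $Y$ at $T$, adjoin an independent Brownian motion $W'$, and replace $Y$ on $[0,3T]$ by

$$Y+\sqrt\kappa\int 1\{c_t<\kappa\}\,dW'_t .$$

The new process has $c\ge\kappa$. It agrees with the old one on $[0,T]$ on the event $\{\operatorname{ess\,inf}_{t\le T}c_t\ge\kappa\}$, and these events increase to $\Omega_0$ as $\kappa\downarrow0$.

By Dellacherie and Meyer (1982), Theorem VII.58, there is an equivalent probability under which $Y-Y_0$ is the sum of a square integrable martingale and a process of integrable variation. Such a change of measure preserves $c$, convergence in probability and stable convergence. We may therefore assume the following.

**(S)** On $[0,3T]$ we have $c\ge\kappa$ and $Y=Y_0+M+A$, where $M$ is a square integrable martingale, $E|A|(0,3T]<\infty$ and $M_0=A_0=0$.

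We prove stable convergence relative to the countably generated $\sigma$-field $\mathcal G$ of the original process and $W'$.

Call a function $F\ge0$ *negligible* if $\delta^{-1}\int_\delta^{2\delta}F(\Delta)\,d\Delta\to0$. If $F$ is negligible, so is $F(k\,\cdot)$.

Countably many negligible functions $F_m$ tend to zero along a common set of density one. Indeed, $F=\sum_m2^{-m}(F_m\wedge1)$ is negligible. If $\varepsilon_j$ is its mean over $(2^{-j},2^{1-j}]$, keep the points of that interval where $F\le\sqrt{\varepsilon_j}$, and apply Markov's inequality. Our set $\mathcal D$ will be of this form, so we may let $\kappa$ run through $1,1/2,1/3,\dots$.

The main estimate is the following. It is proved in Section A.2.

**Proposition 1.** *Assume (S), fix $x\in\mathbb R$ and $\alpha>0$, and put $J_u=[x\sqrt\Delta-u,\,x\sqrt\Delta+u]$. Let*

$$e_i(\Delta)=E\sup_{u\ge\alpha\Delta^{3/2}}\frac1u\Big|P_{t_{i-1}}(\Delta_iY\in J_u)-\int_{J_u}\phi_{c_{t_{i-1}}\Delta}(y)\,dy\Big| .$$

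*Then $\Delta^{3/2}\sum_{i\le T/\Delta}e_i(\Delta)$ is negligible.*

We also need Riemann sums of measurable functions. Put $w_i(t)=i^{-1}1\{i\delta\le t\le2i\delta\}$, so that $\sum_iw_i(t)\le2$. The substitution $t=i\Delta$ gives, for $h\ge0$,

$$\int_\delta^{2\delta}\sum_{1\le i\le T/\Delta}h(i\Delta)\,d\Delta=\int_0^T\sum_iw_i(t)h(t)\,dt\le2\int_0^Th(t)\,dt.\tag{A.1}$$

Approximating paths in $L^1$ by continuous functions, we see that for every bounded measurable process $h$,

$$E\Big|\Delta\sum_{i\le T/\Delta}h_{t_{i-1}}-\int_0^Th_t\,dt\Big|\quad\text{is negligible.}\tag{A.2}$$

Choose $\mathcal D$ so that the functions in Proposition 1 (with $\alpha=1,1/2,1/3,\dots$) and in (A.2) (with $h_t=\phi_{c_t}(x)$) tend to zero at $k\Delta$ for every $k$. We require this both for the given $x$ and for $x=0$.

**Proof of (1).** It suffices to treat $k=1$. Let $\bar U(u)=\sum_iP_{t_{i-1}}(\Delta_iY\in J_u)$. Uniformly in $c\ge\kappa$,

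$$\int_{J_u}\phi_{c\Delta}=\frac{2u}{\sqrt\Delta}\big(\phi_c(x)+O(u/\sqrt\Delta)\big).\tag{A.3}$$

Proposition 1 and (A.2) therefore give

$$E\sup_{u_\Delta^-\le u\le2u_\Delta^+}\big|\Delta^{3/2}\bar U(u)/u-\Lambda(x)\big|\to0 .$$

For $u$ in this range, $U_x(\Delta,u)-\bar U(u)$ is a sum of martingale differences with variance at most $E\bar U(u)\le Cu\Delta^{-3/2}$.

Fix $\varepsilon\in(0,1)$ and let $u_m=(1+\varepsilon)^mu_\Delta^-$. By Chebyshev's inequality, the probability that $|U_x(\Delta,u_m)-\bar U(u_m)|>\varepsilon u_m\Delta^{-3/2}$ for some $u_m\le 2u_\Delta^+$ is at most

$$C\varepsilon^{-2}\sum_{m\ge0}\Delta^{3/2}/u_m\to0 .$$

Since $U_x$ is monotone in $u$, $\Lambda(x)$ is bounded and $\varepsilon$ is arbitrary, (1) follows.

**Proof of (2).** Let $f$ and $g$ be finite combinations, with nonnegative coefficients, of indicators $1_{[0,\alpha]}$. The joint Laplace transforms of the counts are the expectations of

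$$L_\Delta=\exp\Big\{-\sum_if\Big(\frac{|\Delta_iY|}{\Delta^{3/2}}\Big)-\sum_jg\Big(\frac{|\Delta_{2j-1}Y+\Delta_{2j}Y|}{(2\Delta)^{3/2}}\Big)\Big\}.$$

Put $a=\int_0^\infty(1-e^{-f})$, $b=\int_0^\infty(1-e^{-g})$ and $h_t=2\phi_{c_t}(0)$. For $j\le T/(2\Delta)$, let $\zeta_j$ be the product of the three factors of $L_\Delta$ that belong to $[t_{2j-2},t_{2j}]$.

If two of these three factors differ from one, then both $G_{2j-1}$ and $G_{2j}$ occur, where $G_i=\{|\Delta_iY|\le K\Delta^{3/2}\}$ for a suitable constant $K$. By Proposition 1 and (A.3),

$$\sum_jP(G_{2j-1}\cap G_{2j})\le C\Delta\sum_jP(G_{2j-1})+o(1)\to0 .$$

Similarly $\max_iP(G_i)\to0$, so a possible unpaired last increment can be ignored.

The functions $1-e^{-f}$ and $1-e^{-g}$ are finite linear combinations of indicators $1_{[0,\alpha]}$. Expanding $\zeta_j$ and applying Proposition 1 at $\Delta$ and at $2\Delta$, we get

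$$\sum_jE\big|E_{t_{2j-2}}\zeta_j-1+\pi_j\big|\to0,$$

where

$$\pi_j=a\Delta\big(h_{t_{2j-2}}+E_{t_{2j-2}}h_{t_{2j-1}}\big)+2b\Delta\, h_{t_{2j-2}}\in[0,C\Delta].$$

Removing the conditional expectations changes $\sum_j\pi_j$ by $O(\sqrt\Delta)$ in $L^2$. Hence $\sum_j\pi_j\to^P(a+b)\Lambda$ by (A.2).

The products $X_m=\prod_{j\le m}\zeta_je^{\pi_j}$ are uniformly bounded, and

$$|EX_m-EX_{m-1}|\le C\,E\big|E_{t_{2m-2}}\zeta_m-1+\pi_m\big|+C\Delta^2 .$$

Summing over $m$ gives

$$E\big[L_\Delta e^{(a+b)\Lambda}\big]\to1.\tag{A.4}$$

To obtain stable convergence, let $\Gamma$ belong to a countable algebra generating $\mathcal G$. Let $Q$ have density $(1+1_\Gamma)/(1+P(\Gamma))$, with density process $Z\in[1/2,2]$.

Condition (S) holds under $Q$, with the same $c$. Indeed, the Girsanov drift $A'=\int Z_-^{-1}d\langle M,Z\rangle$ has integrable variation by the Kunita–Watanabe inequality. The process $M-A'$ is the martingale part of the canonical $Q$-decomposition of $M$, so $E_Q[M-A']_{3T}\le4E_Q[M]_{3T}<\infty$.

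We include the negligible functions belonging to all these $Q$ in the definition of $\mathcal D$. Then (A.4) holds under each $Q$, and so

$$E\big[\xi\,(L_\Delta e^{(a+b)\Lambda}-1)\big]\to0$$

for $\xi=1_\Gamma$. The bracket is uniformly bounded, so this extends to all integrable $\mathcal G$-measurable $\xi$. Replacing $\xi$ by $\xi e^{-(a+b)\Lambda}$ gives $E[\xi L_\Delta]\to E[\xi e^{-(a+b)\Lambda}]$. This is (2). $\square$

### A.2. Proof of Proposition 1

We need three lemmas. In the first, the *spot variance* of $Z$ is the density of the absolutely continuous part of $d[Z]^c$.

**Lemma 1.** *Let $Z=M+A$ on $[0,h]$, where $M$ is a square integrable martingale, $A$ has integrable variation and $M_0=A_0=0$. Suppose that the spot variance satisfies $c\ge\kappa$, where $\kappa\in(0,1]$.*

*(1) For almost every $t$, $Z_t$ has a density $q_t$, and*

$$\kappa\int_0^h\|q_t\|^2dt\le E|M_h|+2E|A|(0,h].$$

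*(2) Let $h=2$, let $B$ be a Brownian motion of the same filtration, and put $e=E[M-B]_2^{1/2}+E|A|(0,2]$. For every $\varepsilon>0$,*

$$\int_0^2\|q_t-\phi_t\|^2dt\le\varepsilon+C(\varepsilon,\kappa)\,e .$$

**Proof.** Let $Z'$ be an independent copy of $Z$ on the product space, with spot variance $c'$. Then $D=Z-Z'$ has spot variance $c+c'$. Let $F''=\phi_{2v}$ with $F(0)=F'(0)=0$, so that $F$ is convex and $|F'|\le1/2$.

In Itô's formula for $F(D)$, the jump terms and the contribution of the singular part of $[D]^c$ are nonnegative. Dropping them and taking expectations, we get

$$E\int_0^h\phi_{2v}(D_t)(c_t+c_t')\,dt\le E|D_h|+2E|A|(0,h].$$

Let $\tilde c$ be either $\kappa$ or $c\wedge1$. Let $\nu_t$ be the law of $Z_t$, and let $\tilde\nu_t(dy)=E[\tilde c_t;Z_t\in dy]$. By independence, the left side is at least $2\int_0^h\langle\nu_t*\phi_v,\tilde\nu_t*\phi_v\rangle\,dt$.

Take first $\tilde c=\kappa$. By Plancherel's identity, $\|\nu_t*\phi_v\|$ increases as $v\downarrow0$. Monotone convergence and the bound $E|D_h|\le2E|Z_h|$ prove (1).

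Now take $\tilde c=c\wedge1$. Then $\tilde\nu_t$ has a density $\tilde q_t$ with $\kappa q_t\le\tilde q_t\le q_t$. Fatou's lemma gives

$$2\int_0^h\langle q_t,\tilde q_t\rangle\,dt\le E|Z_h-Z_h'|+2E|A|(0,h].\tag{A.5}$$

For Brownian motion, both sides equal $2\sqrt{h/\pi}$.

By (1) and Davis's inequality, the integral in (2) is at most $C(\kappa)(1+e)$. So it suffices to show that it tends to zero along any sequence of processes with $e\to0$.

Along such a sequence, $E\sup_t|Z_t-B_t|\to0$. Moreover, by the Kunita–Watanabe inequality,

$$\int_0^2(\sqrt{c_t}-1)^2dt\le[M-B]_2\to^P0 .$$

Hence $q$ and $\tilde q$ both converge weakly to $\phi=(\phi_t(y))$ as measures on $[0,2]\times\mathbb R$. They are bounded in $L^2([0,2]\times\mathbb R)$, so they also converge weakly in that space. By (A.5) and its equality case,

$$\iint\tilde q^{\,2}\le\iint q\tilde q\le\iint\phi^2+o(1).$$

It follows that $\tilde q\to\phi$ strongly and that $\iint(q-\tilde q)\tilde q\to0$. Since $0\le q-\tilde q\le\tilde q/\kappa$, we also have $\iint(q-\tilde q)^2\to0$. $\square$

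From now on assume (S), with $\delta\le T/2$. Choose a predictable set whose complement is Lebesgue null and carries the singular part of $d[M]^c$. Integrating $\sigma^{-1}$ over this set against $M^c$ defines a Brownian motion $W$ with $d[M,W]_t=\sigma_t\,dt$.

We apply Lemma 1 to the regular conditional law, given $\mathcal F_a$, of the increments of $(M,A,W)$ after time $a$. Under almost every such law, the martingale properties and the quadratic variations are preserved. So for almost every $t>a$, the variable $Y_t$ has an $\mathcal F_a$-conditional density $q_{a,t}$, and

$$\kappa\int_a^{a+h}\|q_{a,t}\|^2dt\le E_a\big(|M_{a+h}-M_a|+2|A|(a,a+h]\big).\tag{A.6}$$

Put

$$g_{a,t}(y)=\phi_{c_a(t-a)}(y-Y_a),\qquad d_{a,t}=q_{a,t}-g_{a,t}.$$

The weights in the next two lemmas serve to handle times near zero.

**Lemma 2.** *As $\delta\to0$,*

$$E\int_0^Ta^{-1/4}\int_a^{a+2\delta}\|d_{a,t}\|^2\,dt\,da=o(\sqrt\delta).$$

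**Proof.** Let $S$ be the Lebesgue singular part of $d[M]$, jumps included. Put

$$\xi_a=\delta^{-1/2}\Big(\int_a^{a+2\delta}(\sigma_t-\sigma_a)^2dt+S(a,a+2\delta]\Big)^{1/2},\qquad \xi_a'=\delta^{-1/2}|A|(a,a+2\delta].$$

Thus $\delta\xi_a^2$ is the quadratic variation of $M-\sigma_aW$ on $(a,a+2\delta]$.

Fix $\varepsilon>0$ and $K\ge1$. On $\{c_a\le K\}$, apply Lemma 1(2) to $(Y_{a+\delta v}-Y_a)/(\sigma_a\sqrt\delta)$, $0\le v\le2$, whose spot variance is at least $\kappa/K$. On $\{c_a>K\}$, use (A.6) and Davis's inequality. This gives

$$\delta^{-1/2}\int_a^{a+2\delta}\|d_{a,t}\|^2dt\le C\varepsilon+C\sigma_a1\{c_a>K\}+C(\varepsilon,K)\,E_a(\xi_a+\xi_a'),\tag{A.7}$$

where the first two constants do not depend on $\varepsilon$ or $K$.

By Lebesgue's differentiation theorem, $\xi_a\to0$ for almost all $(\omega,a)$. By Fubini's theorem, $E\int_0^T\xi_a^2\,da\le C$. Hence $\xi\to0$ weakly in $L^2(dP\,da)$. As $a^{-1/4}$ is square integrable on $[0,T]$,

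$$E\int_0^Ta^{-1/4}\xi_a\,da\to0 .$$

Fubini's theorem also gives $E\int_0^Ta^{-1/4}\xi_a'\,da\le C\delta^{1/4}$. Finally, $E\int_0^Ta^{-1/4}\sigma_a\,da<\infty$ by the Cauchy–Schwarz inequality. Integrate (A.7) against $a^{-1/4}\,dP\,da$ and let $\delta\to0$. Then let $\varepsilon\to0$ and $K\to\infty$. $\square$

Put $u_0=\alpha\delta^{3/2}$ and $\chi=u_0^{-1}1_{[-u_0,u_0]}$. If the $i$th increment ends at $t$, it lies in $J_u$ exactly when $Y_t$ is within $u$ of

$$y_i(t)=Y_{t(1-1/i)}+x\sqrt{t/i}.$$

The next lemma says that these targets are spread out. Define

$$\rho_t(y)=\sum_{i\ge2}w_i(t)\,\chi(y-y_i(t)).$$

**Lemma 3.** $\displaystyle E\int_0^Tt^{1/4}\|\rho_t\|^2dt\le C\delta^{-1/2}$.

**Proof.** Since $\rho_t=0$ for $t<2\delta$, a dyadic decomposition reduces the claim to

$$E\int_\tau^{2\tau}\|\rho_t\|^2dt\le C\delta^{-1/2}\qquad\text{uniformly in }\tau\in[\delta,T].\tag{A.8}$$

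Fix $\tau$ and numbers $0<r\le R\le1$. Let $\mathcal L$ be the class of finitely supported nonnegative measures $\lambda(d\ell,db)$ on $[0,R]\times\mathbb R$ such that

$$\lambda(J\times\mathbb R)\le|J|\qquad\text{for every interval }J\text{ with }|J|\ge r.$$

Write $|\lambda|$ for the total mass, and define

$$\rho_t^\lambda(y)=\int1\{te^{-\ell}\ge\tau/2\}\,\chi\big(y-Y_{te^{-\ell}}-b\sqrt t\,\big)\,\lambda(d\ell,db),$$

$$I(\lambda)=E\int_{\tau/2}^{2\tau}\rho^\lambda_t(Y_t)\,dt,\qquad \Theta=\sup_{\lambda\in\mathcal L}I(\lambda).$$

Note that $\Theta\le2\tau R/u_0<\infty$.

*Step 1: the $L^2$ norm is controlled by $\Theta$.* For any finite measure $\nu$ on $\mathbb R$,

$$\|\nu*\chi\|^2\le10\iint\chi(y-y')\,\nu(dy)\,\nu(dy').\tag{A.9}$$

To see this, let $\nu_j=\nu[ju_0,(j+1)u_0)$. Since $\chi*\chi\le2u_0^{-1}1_{[-2u_0,2u_0]}$, the left side is at most

$$2u_0^{-1}\sum_{|j-j'|\le2}\nu_j\nu_{j'}\le10u_0^{-1}\sum_j\nu_j^2,$$

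and this is at most the right side.

Apply (A.9) to $\rho_t^\lambda$. This produces an integral over pairs $(\ell,b),(\ell',b')$, which by symmetry we may restrict to $\ell'\le\ell$ at the cost of a factor $2$. Substitute $s=te^{-\ell'}$, so that $dt\le3\,ds$. The integrand becomes

$$\chi\big(Y_s-Y_{se^{-(\ell-\ell')}}-(b-b')e^{\ell'/2}\sqrt s\,\big),$$

on a range where $s\le2\tau$ and $se^{-(\ell-\ell')}\ge\tau/2$.

Let $\lambda^*$ be the image of $1\{\ell'\le\ell\}\,\lambda\otimes\lambda$ under the map to $(\ell-\ell',(b-b')e^{\ell'/2})$. For $|J|\ge r$ we have $\lambda^*(J\times\mathbb R)\le|\lambda|\,|J|$, so $\lambda^*/|\lambda|\in\mathcal L$ when $\lambda\neq0$. Therefore

$$E\int_{\tau/2}^{2\tau}\|\rho_t^\lambda\|^2dt\le60\,I(\lambda^*)\le60\,|\lambda|\,\Theta\qquad(\lambda\in\mathcal L).\tag{A.10}$$

*Step 2: $\Theta$ is controlled by the $L^2$ norm.* Let $\lambda\in\mathcal L$. Its restriction to $\{\ell\le r\}$ has mass at most $r$, and so contributes at most $2\tau r/u_0$ to $I(\lambda)$.

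For $j\ge0$ with $r_j:=2^jr<R$, let $\lambda_j$ be the restriction of $\lambda$ to $\{r_j<\ell\le2r_j\}$. Then $\lambda_j\in\mathcal L$ and $|\lambda_j|\le r_j$.

Let $a(t)$ be the largest multiple of $r_j\tau/4$ below $t$. For $t\ge\tau/2$ and $\ell>r_j$,

$$te^{-\ell}\le t-r_j\tau/4\le a(t).$$

Hence $\rho_t^{\lambda_j}$ is $\mathcal F_{a(t)}$-measurable, and

$$I(\lambda_j)=E\int_{\tau/2}^{2\tau}\big\langle q_{a(t),t},\,\rho_t^{\lambda_j}\big\rangle\,dt .$$

On this range $a(t)$ takes at most $C/r_j$ values. Sum (A.6) over the corresponding intervals. The Cauchy–Schwarz inequality and the orthogonality of the increments of $M$ give

$$E\int_{\tau/2}^{2\tau}\|q_{a(t),t}\|^2dt\le Cr_j^{-1/2}.$$

Together with (A.10), this yields $I(\lambda_j)\le Cr_j^{1/4}\Theta^{1/2}$. Summing over $j$ and taking the supremum over $\lambda$, we obtain

$$\Theta\le2\tau r/u_0+CR^{1/4}\Theta^{1/2}.$$

Since $\Theta$ is finite,

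$$\Theta\le C\big(\tau r/u_0+\sqrt R\,\big),\tag{A.11}$$

with $C$ independent of $\tau,r,R$ and $u_0$.

*Step 3: application to the grid.* Let $m=\tau/\delta\ge1$, $r=m^{-2}$ and $R=\min(1,4/m)$. For $t\in[\tau,2\tau]$, only indices $i\ge2$ with $m/2\le i\le2m$ contribute to $\rho_t$.

For these indices, the numbers $\ell_i=-\log(1-1/i)$ lie in $[0,R]$ and are at least $1/(4m^2)$ apart. An interval $J$ with $|J|\ge r$ thus contains at most $5m^2|J|$ of them.

Let $\lambda$ give mass $(10mi)^{-1}$ to each point $(\ell_i,x/\sqrt i)$. Then $\lambda\in\mathcal L$ and $|\lambda|\le1/m$, and $\rho_t\le10m\rho_t^\lambda$ for $t\in[\tau,2\tau]$. By (A.10) and (A.11),

$$E\int_\tau^{2\tau}\|\rho_t\|^2dt\le Cm\Big(\frac{\tau}{m^2u_0}+m^{-1/2}\Big)=C\Big(\frac{\delta}{u_0}+\sqrt{\frac\tau\delta}\Big)\le C\delta^{-1/2}.$$

This is (A.8). $\square$

**Proof of Proposition 1.** We must show that

$$\int_\delta^{2\delta}\sum_{i\le T/\Delta}e_i(\Delta)\,d\Delta=o(\delta^{-1/2}).$$

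For $i=1$, the Cauchy–Schwarz inequality gives $e_1(\Delta)\le Cu_0^{-1/2}E\|q_{0,\Delta}\|+C\delta^{-1/2}$. By (A.6), the integral of this term is $O(\delta^{-1/4})$.

For $i\ge2$, write $s=(i-1)\Delta$ and $t=i\Delta$. Fix $\eta\in(0,1/2)$ and let $a\in(s,s+\eta\delta)$. The difference inside the absolute value in $e_i$ equals

$$E_s\int_{y_i(t)-u}^{y_i(t)+u}\big(d_{a,t}+g_{a,t}-g_{s,t}\big)(y)\,dy .$$

This holds for almost all $(a,t)$, which is enough because we shall integrate over both variables.

Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator. If $u\ge u_0$ and $|y-y_i(t)|\le u_0$, then

$$\frac1u\int_{y_i(t)-u}^{y_i(t)+u}|d_{a,t}|\le4\,\mathcal Md_{a,t}(y).$$

Averaging over such $y$, we get

$$e_i(\Delta)\le2E\big\langle\chi(\cdot-y_i(t)),\mathcal Md_{a,t}\big\rangle+2E\sup_y|g_{a,t}(y)-g_{s,t}(y)|.\tag{A.12}$$

Now average over $a\in(s,s+\eta\delta)$, sum over $i\ge2$ and integrate over $\Delta$.

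After the substitution $t=i\Delta$, the first term of (A.12) contributes at most

$$\frac{2}{\eta\delta}\,E\int_{2\delta}^T\int_{t-2\delta}^t\langle\rho_t,\mathcal Md_{a,t}\rangle\,da\,dt .$$

The operator $\mathcal M$ is bounded on $L^2$, and $a\le t$. So this is at most

$$\frac{C}{\eta\delta}\Big(\delta\,E\int_0^Tt^{1/4}\|\rho_t\|^2dt\Big)^{1/2}\Big(E\int_0^Ta^{-1/4}\int_a^{a+2\delta}\|d_{a,t}\|^2dt\,da\Big)^{1/2}.$$

By Lemmas 2 and 3, it is $o(\delta^{-1/2})$ for each fixed $\eta$.

For the second term, both normal variances are at least $\kappa\delta/2$. Differentiating the normal density in its mean and its log-variance gives

$$\sup_y|g_{a,t}-g_{s,t}|\le C\delta^{-1/2}\Big(\eta+\big(|c_a-c_s|\wedge1\big)+\frac{|Y_a-Y_s|}{\sqrt\delta}\Big).$$

By (A.1), applied to the starting times $s$, the contribution of this term is at most

$$C\delta^{-1/2}\sup_{h\le\eta\delta}E\int_0^T\Big(\eta+\big(|c_{s+h}-c_s|\wedge1\big)+\frac{|Y_{s+h}-Y_s|}{\sqrt\delta}\Big)ds .$$

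Translation is continuous in $L^1$, and (S) gives $E\int_0^T|Y_{s+h}-Y_s|\,ds\le C\sqrt h$. The last display is therefore at most $\delta^{-1/2}(C\sqrt\eta+o(1))$, with $C$ independent of $\eta$. Letting $\eta\to0$ completes the proof. $\square$

### A.3. Proof of Theorem 2

**Proof of (1).** We first work on a single interval $[0,\Delta]$. Let $\omega:\mathbb R\to[0,1]$ be smooth, even, not identically zero and supported in $\{1\le|z|\le2\}$. Put

$$b=\frac14\int\omega(z)(z^2-1)\phi_1(z)\,dz>0 .$$

Define an even function $\psi$ by $\psi(0)=0$ and

$$\psi'(z)=\frac1{\phi_1(z)}\int_0^z\big(4b-\omega(y)(y^2-1)\big)\phi_1(y)\,dy .$$

Then $\psi''-z\psi'=4b-\omega(z)(z^2-1)$. For $z>2$, the derivative $\psi'(z)=-4b\,\phi_1(z)^{-1}\int_z^\infty\phi_1$ is negative and bounded. So $\psi$ is bounded above, and $F=1+\varepsilon\psi\le3/2$ for small $\varepsilon\in(0,1)$.

Let $\gamma=b\varepsilon$, $L=\log(1/\Delta)$ and $r=\Delta^{3/2}L^{-2}$. On $[0,\Delta-r^2]$, solve

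$$dY_t=\sqrt{c_t}\,dW_t,\qquad Y_0=0,\qquad c_t=1+\varepsilon\,\omega\big(Y_t/\sqrt{\Delta-t}\big).$$

On the rest of the interval, let $c$ return linearly to $1$. Then $c$ is continuous and equals $1$ at both ends.

Write $v=\Delta-t$, $z=y/\sqrt v$ and $G(t,y)=v^\gamma\phi_v(y)F(z)$. Direct differentiation gives

$$\Big(\partial_t+\frac{1+\varepsilon\omega(z)}2\,\partial_y^2\Big)G=\varepsilon v^{\gamma-1}\phi_v(y)\Big\{2b-bF+\frac{\varepsilon\omega}{2}\big[(z^2-1)\psi-2z\psi'+\psi''\big]\Big\}.$$

The expression in braces is at least $b/2-C\varepsilon$, which is positive for small $\varepsilon$. So $G(t,Y_t)$ is a bounded submartingale up to time $\Delta-r^2$, and

$$\tfrac32\,r^{2\gamma}\,E\phi_{r^2}(Y_{\Delta-r^2})\ge\Delta^\gamma\phi_\Delta(0).$$

We have $\phi_{r^2}(y)\le r^{-1}\big(1\{|y|\le rL\}+e^{-L^2/2}\big)$. Also, $Y_\Delta-Y_{\Delta-r^2}$ is conditionally centered normal with variance at most $2r^2$. Hence, for all sufficiently small $\Delta$,

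$$P\big(|Y_\Delta|\le2\Delta^{3/2}/L\big)\ge\Delta^{1-\gamma}.\tag{A.13}$$

We now assemble the process. Let $I_j=(T-2^{1-j}T,\,T-2^{-j}T)$. We choose inductively a decreasing sequence of small amplitudes $\varepsilon_j$ and meshes $\Delta^{(j)}=\Delta_{n_j}$, with $\varepsilon_{j+1}\le(\Delta^{(j)})^{3/2}$.

For every interval of the $2\Delta^{(j)}$-grid contained in $I_j$, apply the construction above, with amplitude $\varepsilon_j$, to the increments of $Y$ on its first half. Elsewhere let $c=1$. Then $\sigma$ is continuous on $[0,T]$ and $1\le\sigma^2\le2$.

Take $\Delta=\Delta^{(j)}$. The controlled increments in $I_j$ are independent. By (A.13), for large $j$ the count $N_1(\alpha)$ dominates a binomial variable with mean at least $C^{-1}2^{-j}\Delta^{-b\varepsilon_j}$.

To bound $EN_2(\alpha)$, we distinguish three kinds of two-step increments.

- Those inside $I_j$ contain an independent $N(0,\Delta)$ summand. Each is counted with probability $O(\Delta)$.
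- Those after $I_j$ differ from the increments of $W$ by $O(\Delta^2)$ in $L^2$. By Chebyshev's inequality, each is also counted with probability $O(\Delta)$.
- Before $I_j$, the process consists of finitely many pieces. Each piece is conditionally Gaussian or is a uniformly elliptic diffusion with smooth coefficients and bounded derivatives. By the Gaussian upper bound for transition densities [Friedman (1964), Chapter 1], an increment within one piece is counted with probability $O(\Delta)$. The constant and the number of pieces depend only on the earlier stages.

Adding the increments that straddle two pieces, we get $EN_2(\alpha)\le C(\alpha)K_j$, where $K_j\ge1$ is fixed before $n_j$ is chosen. Take $n_j$ so large that (A.13) holds and $2^{-j}(\Delta^{(j)})^{-b\varepsilon_j}\ge jK_j$. Then $N_1/(1+N_2)\to^P\infty$. The claim about $p_\Delta$ follows from (A.14) below.

**Proof of (2).** For large $j$, let $m_j=2^j$ and $\delta_j=2^{-j^2}$. Choose disjoint intervals in $[0,T]$ of lengths $m_j\delta_j$. Outside them, let $Y$ move as a standard Brownian motion.

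On the $j$th interval, let $Y$ minus its value at the left endpoint be an Ornstein–Uhlenbeck process started at zero. Give it $\sigma^2=\sqrt{\delta_j}/m_j^3$ and stationary standard deviation $s_j=\delta_j^{3/2}/m_j$. Its mean reversion rate is then $\sigma^2/(2s_j^2)$.

The expected variation of the drift on this interval is at most $m_j\delta_j\sigma^2/(2s_j)=1/(2m_j)$. This is summable, so $Y$ is a continuous Gaussian semimartingale. The interval contributes $m_j^{1+3p/2}\delta_j^{1-p/4}$ to $\int\sigma^{-p}dt$, which is summable for $p<4$.

For every $\Delta\in[\delta_j,2\delta_j]$, the interval contains at least $m_j/2-2$ increments. Each is centered normal with standard deviation at most $2\Delta^{3/2}/m_j$. Hence $N_1(\alpha)\to^P\infty$, uniformly over these $\Delta$. A set of density one meets $[\delta_j,2\delta_j]$ for all large $j$, which proves the claim. $\square$

### A.4. Proof of Theorem 3

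By Chebyshev's inequality,

$$p_\Delta\le\frac{N_1+N_2}{(N_1-N_2)^2}\qquad\text{on }\{N_1>N_2\}.\tag{A.14}$$

This gives the first assertion of (1).

For a symmetric $\beta$-stable process started at zero, $N_1$ is binomial with $[T/\Delta]$ trials and success probability $P(|Y_1|\le\alpha\Delta^{3/2-1/\beta})$. The same holds for $N_2$ with $2\Delta$ in place of $\Delta$. The density of $Y_1$ is continuous and positive. So both means tend to infinity, and

$$N_2/N_1\to^P2^{-\min(1,\,1/\beta-1/2)}<1 .$$

For (2), put $u=\sqrt\Delta/\log(1/\Delta)$. On $\Omega_0$, Theorem 1(1) gives $\Delta\,U(\Delta,u)\to^P0$ along $\mathcal D$. So the added rejection region is negligible under the null.

Under the alternative we may take $p\in(1,2)$. By Lépingle (1976), a semimartingale with no continuous martingale part and with $p$-summable jumps has paths of finite $p$-variation. The number of increments exceeding $u$ in absolute value is therefore $O(u^{-p})=o(1/\Delta)$ almost surely. Hence $\Delta\,U(\Delta,u)\to T$. $\square$
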